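\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tnorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\boxnorm}[1]{\tnorm{#1}_{\ast,k}}
\newcommand{\locnorm}[1]{\tnorm{#1}_{\mathrm{loc}}}
\newcommand{\dnorm}[1]{\tnorm{#1}_{\diamond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ta}{\mathcal{A}}
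\newcommand{\tb}{\mathcal{B}}
\newcommand{\te}{\mathcal{E}}
\newcommand{\tf}{\mathcal{F}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tw}{\mathcal{W}}
\newcommand{\tx}{\mathcal{X}}
\newcommand{\ty}{\mathcal{Y}}
\newcommand{\tz}{\mathcal{Z}}
\newcommand{\pq}{\mathcal{Q}}
\newcommand{\po}{\mathcal{P}_\Omega}
\newcommand{\Id}{\mathcal{I}}
\allowdisplaybreaks

\title{Exact Completion of High-order Tensors from a Near-optimal\\
Number of Entries with a Boxed Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many random entries are needed to complete an incoherent low-rank tensor exactly. For order $m$, side length $n$, multilinear rank $d$ and coherence $\mu$, about $(\mu d)^{m-1}n$ entries are known to be necessary, while the best guarantee for a convex program grows as $n^{3/2}$. We show that $O((\mu d)^{m-1}n\log^3 n)$ entries suffice, with no assumption on the core tensor or its conditioning. The estimator minimizes a tensor nuclear norm whose rank-one factors are confined to a box. The same estimator completes a sum of $r$ incoherent orthogonal rank-one tensors from $O(\mu^{m-1}rn\log^3 n)$ entries, which is also optimal up to logarithmic factors. The results concern sample size: the program is convex, but we do not claim that it can be solved in polynomial time.
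\end{abstract}

\section{Introduction}
In a \emph{completion problem}, a learner sees a few random entries of a large array and must fill in the rest. The usual assumptions are that the array has low rank, and that its factors are \emph{incoherent}, meaning that they are not concentrated on a few coordinates. For matrices the answer is known up to logarithms. An $n\times n$ matrix of rank $d$ and coherence $\mu$ requires on the order of $\mu dn\log n$ entries \citep{candes2010power}, and nuclear norm minimization recovers it from $O(\mu dn\log^2 n)$ entries \citep{candes2009exact,gross2011recovering,chen2015incoherence}. Thus a convex program is essentially as economical as exhaustive search.

Data indexed by $m\geq3$ attributes form a tensor, and here the known bounds are far apart. \citet{krishnamurthy2013low} showed that roughly $(\mu d)^{m-1}n\log n$ random entries are necessary. For constant rank and coherence, convex programs that unfold the tensor into a matrix are guaranteed to work with about $n^{\lceil m/2\rceil}$ entries \citep{mu2014square}. \citet{yuan2016tensor} reached $n^{3/2}$ for $m=3$ using the tensor nuclear norm. With an incoherent variant of this norm, \citet{yuan2017incoherent} obtained for every order the sample size
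\begin{equation}
O\left(\big(d^{(m-1)/2}n^{3/2}+d^{m-1}n\big)\log^2 n\right),
\label{eq:yz}
\end{equation}
when the coherence is constant and the entries of a certain dual tensor are small. For small rank, this exceeds the lower bound by a factor of $\sqrt n$.

Can a norm minimization program reach the information-theoretic limit for tensors? \citet{li2016super} expected the tensor nuclear norm to do so. That norm itself cannot. The all-one tensor has nuclear norm $n^{m/2}$, so with fewer than $n^{m/2}$ observations it is cheaper to fill every missing entry with zero.

In this paper we answer the question positively, up to logarithmic factors. We use the \emph{boxed nuclear norm}, in which every factor of every rank-one term obeys an entrywise bound. Our guarantee holds for a class of orthogonal block models, which contains all tensors with incoherent mode subspaces as well as all orthogonally decomposable tensors with incoherent components.

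Our argument has parallels with the analysis of planted hypergraphs by \citet{ke2020exact}. They intersect a tensor nuclear norm ball with a box, and split the noise into a tangent part and a normal part. For clusters of size $k$, the tangent part is small entrywise because it averages $k^{m-1}$ random variables. The normal part is absorbed into a subgradient, provided that its spectral norm is small. In completion, the role of the cluster size is played by $k=n/(\mu d)$, and an average of $k^{m-1}$ entries concentrates at just the sampling rate that the lower bound allows. The obstacle is the normal part, whose spectral norm is far too large at this rate. We place a box on the factors, and replace the spectral norm by a scale-dependent condition: on a rank-one tensor whose factors are within distance $\sqrt\tau$ of the true subspaces, the noise only has to be a small multiple of $\tau$. Such tensors have metric entropy proportional to $\tau k$, which makes the condition hold at all scales at once.

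\textbf{Related Works.}
Entrywise bounds on the factors were introduced for exact completion by \citet{yuan2017incoherent}, whose work is the closest to ours and also supplies the tangent projections. Their norm leaves two factors of each term unconstrained, while ours constrains all of them. Subgradients of the ordinary tensor nuclear norm are studied further by \citet{guan2025decomposability}. Sample sizes linear in $n$ were known for \emph{approximate} recovery with max-norm type constraints \citep{ghadermarzy2019near,harris2021deterministic}. Those error bounds decay polynomially in the sample size and do not give exact recovery. \citet{hamaguchi2024sample} showed that $O(n\log n)$ random entries determine a \emph{generic} tensor of fixed rank, by an algebraic argument that does not involve a convex program. Polynomial-time methods for order three use at least about $n^{3/2}$ entries \citep{jain2014provable,potechin2017exact,xia2019polynomial,kivva2020exact}, and \citet{barak2016noisy} gave evidence that efficient noise-tolerant algorithms cannot use substantially fewer.

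Several tools in our proof are borrowed. We use the golfing scheme of \citet{gross2011recovering}, and track entries and fibers together as \citet{chen2015incoherence} does for matrices. The chaining argument follows \citet{rudelson2008sparse}, and the counting of level sets is in the spirit of \citet{bourgain2014improved} and \citet{haviv2016restricted}.

\textbf{Summary of our contributions.}
\begin{itemize}
\item We prove that a convex program completes any incoherent tensor from $O((\mu d)^{m-1}n\log^3n)$ random entries. This removes the $n^{3/2}$ term and the dual tensor assumption behind \eqref{eq:yz}, and meets the known lower bound up to logarithmic factors.
\item We prove that the sample size grows only linearly in the number of orthogonal blocks, and that this growth is necessary. For orthogonally decomposable tensors of constant coherence, it is within $O(\log^3 n)$ of the number of parameters.
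\end{itemize}

\section{Preliminaries}
\subsection{Notations}
Throughout, the order $m\geq3$ is fixed and $n\geq3$. Constants $C,C',C_1,\dots$ and those hidden in $O(\cdot)$ depend only on $m$. The value of $C$ may change between occurrences. Logarithms are natural unless a base is shown.

Tensors belong to $(\R^n)^{\otimes m}$ and are written in calligraphic font. Their entries are indexed by $\omega=(\omega_1,\dots,\omega_m)\in[n]^m$, and $e_\omega=e_{\omega_1}\otimes\dots\otimes e_{\omega_m}$ is a standard basis tensor. The letters $a,b,c$ index modes. For a vector $x$, we write $x(i)$ for an entry and $\norm{x}$ for the Euclidean norm.

We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\tnorm{\cdot}_F$ for the Frobenius norm, and $\tnorm{\cdot}_\infty$ for the largest absolute entry. A mode-$b$ \emph{fiber} is the vector obtained by fixing every index except the $b$-th. The largest Euclidean norm of a fiber, over all modes, is $\tnorm{\cdot}_{\mathrm{fib}}$. The \emph{spectral norm} is
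\[
\tnorm{\tx}:=\max\{\ip{\tx}{x_1\otimes\dots\otimes x_m}:\norm{x_a}\leq1\text{ for all }a\},
\]
and the \emph{nuclear norm} $\tnorm{\cdot}_\ast$ is its dual. The nuclear norm ball is the convex hull of the rank-one tensors in this maximum.

Let $k\in[1,n]$ be a real number. An \emph{atom} is a tensor $x_1\otimes\dots\otimes x_m$ with $\norm{x_a}\leq1$ and $\norm{x_a}_\infty\leq k^{-1/2}$ for all $a$. The \emph{boxed nuclear norm} is
\[
\boxnorm{\tx}:=\min\Big\{\sum_j\beta_j:\ \tx=\sum_j\beta_j\ta_j,\ \beta_j>0,\ \text{each $\ta_j$ is an atom}\Big\}.
\]
The set of atoms is compact, symmetric and spanning. Hence this is a norm, and the minimum is attained by a finite sum.

\subsection{Orthogonal Block Models}
\label{section:model}
\begin{definition}[Orthogonal Block Models]
The class $\mathcal M(n,m,r,k)$ consists of the tensors
\[
\tT=\sum_{s=1}^r\tT^s,\qquad \tT^s\in U_1^s\otimes\dots\otimes U_m^s,
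\]
where, for each mode $a$, the subspaces $U_a^1,\dots,U_a^r\subseteq\R^n$ are nonzero and mutually orthogonal, and the orthogonal projection $P_a^s$ onto $U_a^s$ satisfies
\begin{equation}
\norm{P_a^se_i}^2\leq 1/k\qquad\text{for all }a\in[m],\ s\in[r],\ i\in[n].
\label{eq:leverage}
\end{equation}
\end{definition}

Each index $\omega$ is placed in a set $\Omega$ independently with probability $p$. The learner sees $\Omega$ and $\po\tT$, where $\po$ sets the entries outside $\Omega$ to zero, and has to output $\tT$. The expected sample size is $pn^m$. The subspaces are unknown.

\textbf{Classical models.} The definition covers the following cases.
\begin{itemize}
\item \textbf{Low Multilinear Rank}: $r=1$, $k=n/(\mu d)$. In each mode the fibers span a space of dimension at most $d$, whose projection has diagonal entries at most $\mu d/n$. This is the standard incoherence condition, and the core is arbitrary.
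\item \textbf{Orthogonally Decomposable Tensors}: $\dim U_a^s=1$, $k=n/\mu$. Here $\tT=\sum_s\sigma_su_1^s\otimes\dots\otimes u_m^s$, with orthonormal vectors in each mode, $\norm{u_a^s}_\infty^2\leq\mu/n$, and arbitrary weights $\sigma_s$.
\item \textbf{Tensor Block Models}: $r=1$, and each $U_a^1$ is spanned by the indicators of disjoint clusters of size at least $k$. The agreement tensors of \citet{ke2020exact} are of this type.
\end{itemize}

\textbf{Remark on projections.} Put $\Pi_0^s:=P_1^s\otimes\dots\otimes P_m^s$. For $a\in[m]$, let $\Pi_a^s$ be the same product with the identity in place of $P_a^s$. Define
\[
\pq^s:=\sum_{a=1}^m\Pi_a^s-(m-1)\Pi_0^s,\qquad \Pi_a:=\sum_{s=1}^r\Pi_a^s,\qquad
\pq:=\sum_{s=1}^r\pq^s,\qquad \pq^\perp:=\Id-\pq .
\]
The operator $\pq^s$ is the orthogonal projection onto the span of the rank-one tensors whose $a$-th factor lies in $U_a^s$ for all but at most one $a$. If $s\neq s'$, then $\Pi_a^s\Pi_b^{s'}=0$, because $m\geq3$ leaves a mode different from both $a$ and $b$. Therefore $\Pi_0,\dots,\Pi_m$ and $\pq$ are orthogonal projections too, and $\pq\tT=\tT$. With
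\[
\rho:=r/k^{m-1},
\]
condition \eqref{eq:leverage} gives, for every $\omega$ and $0\leq a\leq m$,
\begin{equation}
\tnorm{\Pi_ae_\omega}_F^2\leq\rho,\qquad \tnorm{\pq e_\omega}_F^2\leq m\rho .
\label{eq:coherence}
\end{equation}
Since $u(i)=\ip{u}{P_a^se_i}$ for $u\in U_a^s$, it also gives
\begin{equation}
\norm{u}_\infty\leq k^{-1/2}\norm{u}\qquad\text{for all }u\in U_a^s .
\label{eq:flat}
\end{equation}

\section{Near-optimal Exact Completion}
We analyze the following estimator. It achieves \emph{exact completion} if $\tT$ is its unique optimal solution.

\begin{algorithm}[h]
\caption{Exact Completion with the Boxed Nuclear Norm}
\textbf{Input:} index set $\Omega$, observed entries $\po\tT$, parameter $k$\\
\textbf{Output:} completed tensor $\tx$
\begin{align}
\operatorname*{minimize}_{\tx}\qquad&\boxnorm{\tx}\nonumber\\
\operatorname{subject\ to}\qquad&\po\tx=\po\tT .
\label{opt:primal}
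\end{align}
\end{algorithm}

\textbf{Remark on exact completion.} The objective depends only on $k$, and any $k$ satisfying \eqref{eq:leverage} may be used. It does not depend on the data or on $r$. Revealing further entries, even adversarially, shrinks the feasible set and so preserves exact completion. Convexity does not imply a polynomial running time here. For $k=1$ the objective is the tensor nuclear norm, which is NP-hard to compute \citep{friedland2018nuclear}.

Our main theorem gives a sampling rate at which problem \eqref{opt:primal} succeeds.
\begin{theorem}
\label{thm:main}
There is a constant $C_0$, depending only on $m$, such that the following holds for every $\tT\in\mathcal M(n,m,r,k)$. If
\begin{equation}
p\geq C_0\,\frac{r\log^3n}{k^{m-1}},
\label{eq:rate}
\end{equation}
then $\tT$ is the unique optimal solution of problem \eqref{opt:primal} with probability at least $1-O(1/n)$.
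\end{theorem}

The next theorem shows that no estimator can do much better. Part (a) is essentially the lower bound of \citet{krishnamurthy2013low}, which extends that of \citet{candes2010power}. Part (b) is a dimension count. We include both proofs for completeness.
\begin{theorem}
\label{thm:lower}
Consider any measurable, possibly randomized, estimator.
\begin{itemize}
\item[(a)] Let $d,k$ be positive integers with $dk\leq n$, and let $p\leq\min\{1/2,\ \log(dk)/(4k^{m-1})\}$. Some $\tT\in\mathcal M(n,m,1,k)$, of multilinear rank $(d,\dots,d)$ and coherence $\mu=n/(dk)$, is recovered with probability at most $\exp(-\sqrt{dk}/2)$.
\item[(b)] Let $r\leq k\leq n/4$ and $p\leq r/(8(4k)^{m-1})$. Some orthogonally decomposable $\tT\in\mathcal M(n,m,r,k)$ is recovered with probability at most $1/4$.
\end{itemize}
\end{theorem}

\textbf{Remark on rates.} In the parameter ranges of Theorem \ref{thm:lower}, the expected sample sizes compare as follows, up to constant factors.
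\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Model & Necessary & Sufficient for \eqref{opt:primal}\\
\hline
Multilinear rank $d$ & $(\mu d)^{m-1}n\log(n/\mu)$, capped at $n^m$ & $(\mu d)^{m-1}n\log^3n$\\
$r$ orthogonal components & $\mu^{m-1}rn$ & $\mu^{m-1}rn\log^3n$\\
\hline
\end{tabular}
\end{center}
Thus the exponents of the dimension, the rank and the coherence are all optimal. For constant $\mu$, the first row improves on \eqref{eq:yz} whenever $d^{m-1}=o(n/\log^2n)$, and the gain for constant $d$ is a factor of $\sqrt n/\log n$. For larger $d$ it is within one logarithm of \eqref{eq:yz} and needs no assumption on the dual tensor. For $m=3$, the second row should be compared with the $rn^{3/2}\operatorname{polylog}n$ entries used by \citet{potechin2017exact}, whose algorithm, unlike ours, is known to run in polynomial time.

\subsection{Technical Lemmas}
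We use four standard results.
\begin{itemize}
\item[(F1)] \emph{Vector Bernstein inequality} \citep[Theorem 1.6]{tropp2012user}. Let $y_j$ be independent centered random vectors of dimension at most $n$, with $\norm{y_j}\leq L$ and $\sum_j\E\norm{y_j}^2\leq\sigma^2$. Then $\norm{\sum_jy_j}\leq C(\sigma\sqrt u+Lu)$ with probability at least $1-(n+1)e^{-u}$.
\item[(F2)] \emph{Matrix Chernoff inequality} \citep[Theorem 1.1]{tropp2012user}. Let $X_j$ be independent positive semidefinite $D\times D$ matrices of operator norm at most $L$, with $\sum_j\E X_j=pI$. Then $\sum_jX_j\succeq(p/2)I$ with probability at least $1-De^{-p/(8L)}$.
\item[(F3)] \emph{Dual Sudakov inequality} \citep[Section 3.3]{ledoux1991probability}, applied to the seminorm $\norm{Ax}_\infty$. Let $A$ have $n$ rows, each of norm at most one. Every subset of $\{Ax:\norm{x}^2\leq t\}$ contains a $\gamma$-net in $\norm{\cdot}_\infty$ of cardinality at most $\exp(Ct\gamma^{-2}\log n)$.
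\item[(F4)] \emph{Dudley's inequality} \citep[Theorem 8.1.6]{vershynin2018high}. Let $F$ be a bounded set of vectors containing zero, with Euclidean covering numbers $N(F,\gamma)$, and let $\varepsilon_\omega$ be independent uniform signs. With probability at least $1-2e^{-u^2}$,
\[
\sup_{f\in F}\Big|\sum_\omega\varepsilon_\omega f_\omega\Big|\leq C\Big(\int_0^\infty\sqrt{\log N(F,\gamma)}\,d\gamma+u\operatorname{diam}F\Big).
\]
\end{itemize}

Fix $\tT\in\mathcal M(n,m,r,k)$. For each $s$, duality gives a tensor $\tw^s$ with $\tnorm{\tw^s}\leq1$ and $\ip{\tw^s}{\tT^s}=\tnorm{\tT^s}_\ast$. Applying $\Pi_0^s$ preserves both properties, so we may assume $\tw^s=\Pi_0^s\tw^s$. Put $\tw:=\sum_s\tw^s$, so that $\pq\tw=\tw$.

We now define the norm that replaces the spectral norm in our analysis. For $\tau\in(0,1]$, a \emph{test of scale $\tau$} is a tensor $z_1\otimes\dots\otimes z_m$ such that, for some block $s$ and some $S\subseteq[m]$ with $\abs S\geq2$,
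\[
\norm{z_a}^2\leq\tau\ \text{ and }\ \norm{z_a}_\infty\leq2k^{-1/2}\quad(a\in S),\qquad\quad
z_a\in U_a^s\ \text{ and }\ \norm{z_a}\leq1\quad(a\notin S).
\]
Let
\[
\locnorm{\te}:=\sup\left\{\frac{\abs{\ip{\te}{\tb}}}{\tau}:\ \tau\in(0,1],\ \tb\text{ is a test of scale }\tau\right\}.
\]
Every atom is a test of scale one. A test of scale $\tau$ has Frobenius norm at most $\tau$, so $\locnorm{\te}\leq\tnorm{\te}_F$.

\begin{lemma}
\label{lemma:certificate}
Suppose that $\po$ is injective on the range of $\pq$. Suppose also that some tensor $\ty$ supported on $\Omega$ has the form $\ty=\tw+\pq^\perp\te$ with $\locnorm{\te}\leq2^{-m-4}$. Then $\tT$ is the unique optimal solution of problem \eqref{opt:primal}.
\end{lemma}
\begin{proof}
We first bound $\ty$ on an atom $\ta=x_1\otimes\dots\otimes x_m$. Put $\alpha_{as}:=\norm{P_a^sx_a}$ and $\pi_s:=\prod_a\alpha_{as}$. Choose $s$ maximizing $\pi_s$, and write
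\[
u_a:=P_a^sx_a,\qquad v_a:=x_a-u_a,\qquad \tau=\tau(\ta):=\max_a\norm{v_a}^2 .
\]
By the arithmetic--geometric mean inequality and orthogonality,
$\sum_{s'}\pi_{s'}^{2/m}\leq\frac1m\sum_a\sum_{s'}\alpha_{as'}^2\leq1$.
Moreover $\pi_s\leq\min_a\norm{u_a}\leq\sqrt{1-\tau}$ and $1-2/m\geq1/3$. Hence
\begin{equation}
\ip{\tw}{\ta}\leq\sum_{s'}\pi_{s'}\leq\pi_s^{1-2/m}\leq(1-\tau)^{1/6}\leq1-\frac\tau6 .
\label{eq:signal}
\end{equation}

If $\tau=0$, then $\ta$ lies in the range of $\pq$ and $\pq^\perp\ta=0$. Otherwise write
\[
\pq^\perp\ta=(\ta-\pq^s\ta)-\sum_{s'\neq s}\pq^{s'}\ta .
\]
Expand $\ta=\bigotimes_a(u_a+v_a)$. The terms with at most one factor $v_a$ add up to $\pq^s\ta$. By \eqref{eq:flat} we have $\norm{v_a}_\infty\leq2k^{-1/2}$, so each of the remaining terms, of which there are fewer than $2^m$, is a test of scale $\tau$.

Next let $s'\neq s$ and $0\leq a\leq m$. By \eqref{eq:flat}, the tensor $\Pi_a^{s'}\ta$ is an atom multiplied by $\prod_{b\in[m]\setminus\{a\}}\alpha_{bs'}$. This product has at least two factors, all at most one. Also $\sum_{s'\neq s}\alpha_{bs'}^2\leq\norm{v_b}^2\leq\tau$ for every $b$. By Cauchy--Schwarz, the products sum over $s'\neq s$ to at most $\tau$. The coefficients in the definition of $\pq^{s'}$ have total absolute value $2m-1$. Altogether,
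\[
\abs{\ip{\pq^\perp\te}{\ta}}=\abs{\ip{\te}{\pq^\perp\ta}}\leq(2^m+2m)\,\tau\locnorm{\te}\leq\frac\tau8 .
\]
Together with \eqref{eq:signal}, this gives
\begin{equation}
\ip{\ty}{\ta}\leq1-\frac{\tau(\ta)}{24}\qquad\text{for every atom }\ta .
\label{eq:margin}
\end{equation}

Let $\nu:=\sum_s\tnorm{\tT^s}_\ast$. Applying $\Pi_0^s$ to an optimal nuclear decomposition of $\tT^s$ turns its rank-one terms into atoms, by \eqref{eq:flat}. Thus $\boxnorm{\tT}\leq\nu$. Let $\tx$ be an optimal solution of \eqref{opt:primal}, and write $\tx=\sum_j\beta_j\ta_j$ with atoms $\ta_j$, weights $\beta_j>0$ and $\sum_j\beta_j\leq\nu$. Since $\pq\tT=\tT$ and $\ty$ is supported on $\Omega$,
\[
\nu=\ip{\tw}{\tT}=\ip{\ty}{\tT}=\ip{\ty}{\tx}\leq\nu-\frac1{24}\sum_j\beta_j\tau(\ta_j).
\]
So every $\tau(\ta_j)$ is zero, and $\tx$ lies in the range of $\pq$. Injectivity now gives $\tx=\tT$.
\end{proof}

To construct $\ty$, we measure how spread out a tensor is by the norm
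\[
\dnorm{\tz}:=\max\left\{\frac{\tnorm{\tz}_\infty}{A},\ \frac{\tnorm{\tz}_{\mathrm{fib}}}{B}\right\},\qquad
A:=rk^{-m/2},\qquad B:=\sqrt r\,k^{-(m-1)/2}.
\]
By \eqref{eq:leverage} and $\tnorm{\tw^s}\leq1$, the entries of $\tw^s$ are at most $k^{-m/2}$ in absolute value, and its fibers have norm at most $k^{-(m-1)/2}$. Its mode-$b$ fibers lie in $U_b^s$, so they are orthogonal for different $s$. Therefore
\begin{equation}
\dnorm{\tw}\leq1 .
\label{eq:initial}
\end{equation}

The next two lemmas share a setting. The tensor $\tz$ is fixed, the variables $\delta_\omega$ are independent Bernoulli with mean $q=\lambda\rho\leq1$, where $\lambda\geq\log n$, and
\begin{equation}
\te:=\sum_\omega\Big(\frac{\delta_\omega}{q}-1\Big)\tz_\omega e_\omega
\label{eq:noise}
\end{equation}
is the sampling noise. We first bound its tangent part.

\begin{lemma}
\label{lemma:tangent}
With probability at least $1-n^{-3}$,
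\[
\dnorm{\pq\te}\leq C_1\sqrt{\frac{\log n}{\lambda}}\,\dnorm{\tz}.
\]
\end{lemma}
\begin{proof}
We may assume $\dnorm{\tz}=1$. It suffices to bound $\dnorm{\Pi_a\te}$ for each $0\leq a\leq m$. Note that $\delta_\omega/q-1$ has absolute value and variance at most $1/q$.

The entry of $\Pi_a\te$ at $\omega'$ is $\sum_\omega(\delta_\omega/q-1)\tz_\omega\ip{\Pi_ae_\omega}{e_{\omega'}}$. By \eqref{eq:coherence}, these inner products are at most $\rho$ in absolute value, and their squares sum to at most $\rho$. So (F1) applies with $L=A/\lambda$ and $\sigma^2=A^2/\lambda$.

Now fix a mode $b$ and indices $i_c$ for $c\neq b$. Let $y_\omega$ be the corresponding fiber of $\Pi_ae_\omega$. We claim that
\begin{equation}
\norm{y_\omega}^2\leq rk^{3-2m},\qquad \sum_\omega\tz_\omega^2\norm{y_\omega}^2\leq\rho B^2 .
\label{eq:fiber}
\end{equation}
Suppose first that $b\neq a$. Let $\tilde P_c^s$ be the identity if $c=a$, and $P_c^s$ otherwise. The vectors $P_b^se_{\omega_b}$ are orthogonal for different $s$, so
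\[
\norm{y_\omega}^2\leq\frac1k\sum_{s=1}^r\prod_{c\neq b}(\tilde P_c^s)_{i_c\omega_c}^2 .
\]
At least $m-2$ of the matrices in each product satisfy \eqref{eq:leverage}. Their entries are at most $1/k$ in absolute value, and their rows have squared norm at most $1/k$. This proves the first bound in \eqref{eq:fiber}. The right-hand side above does not depend on $\omega_b$, and its sum over the other indices is at most $\rho$. Summing $\tz_\omega^2$ over $\omega_b$ first proves the second bound.

Suppose next that $b=a$. Then $y_\omega$ is $e_{\omega_a}$ multiplied by the entry of the orthogonal projection $\Gamma=\sum_s\bigotimes_{c\neq a}P_c^s$ in row $(i_c)_{c\neq a}$ and column $(\omega_c)_{c\neq a}$. The diagonal entries of $\Gamma$ are at most $\rho$. They are also at most $k^{2-m}$, because $\sum_sP_c^s\preceq I$. Hence every squared entry of $\Gamma$ is at most $\rho k^{2-m}=rk^{3-2m}$, and every row has squared norm at most $\rho$. This proves \eqref{eq:fiber} in the same way.

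Since $A\sqrt{rk^{3-2m}}=\rho B$, (F1) applies to the fiber of $\Pi_a\te$ with $L=B/\lambda$ and $\sigma^2=B^2/\lambda$. Take $u=C\log n$, use $\lambda\geq\log n$, and take a union bound over all entries, fibers and values of $a$.
\end{proof}

The following lemma is the main estimate.
\begin{lemma}
\label{lemma:local}
With probability at least $1-n^{-3}$,
\[
\locnorm{\te}\leq C_2\frac{\sqrt{(\lambda+\log^2n)\log^3n}}{\lambda}\,\dnorm{\tz}.
\]
\end{lemma}
\begin{proof}
Assume $\dnorm{\tz}=1$ and put $\zeta_\omega:=\tz_\omega/A$. Then $\abs{\zeta_\omega}\leq1$, and each fiber of $\zeta$ has squared norm at most $B^2/A^2=k/r$.

\emph{Reduction to one scale.} Only tests of scale $\tau\geq1/k$ need to be considered. Indeed, if $\tau<1/k$, multiply each $z_a$ with $a\in S$ by $(\tau k)^{-1/2}$. The result is a test of scale $1/k$, since its entrywise bounds follow from its Euclidean bounds. As $\abs S\geq2$, the ratio defining $\locnorm{\te}$ does not decrease.

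Fix a block $s$, a set $S$ with $\abs S\geq2$, and a power of two $t\in[1,2k]$. Let $\Xi:=\Xi_1\times\dots\times\Xi_m$, where
\[
\Xi_a:=\{x\in[-1,1]^n:\norm{x}^2\leq\min(t,k)\}\quad(a\in S),\qquad
\Xi_a:=\{\sqrt k\,P_a^sx:\norm x\leq1\}\quad(a\notin S).
\]
Every vector in every $\Xi_a$ lies in $[-1,1]^n$ and has squared norm at most $k$. For $\xi=(\xi_1,\dots,\xi_m)\in\Xi$ define
\[
G(\xi):=\sum_\omega(\delta_\omega-q)\,\zeta_\omega\prod_{a=1}^m\xi_a(\omega_a).
\]
We will show that, for any prescribed constant $D$ and a sufficiently large $C$,
\begin{equation}
\sup_{\xi\in\Xi}\abs{G(\xi)}\leq Ct\sqrt{(\lambda+\log^2n)\log^3n}
\label{eq:process}
\end{equation}
with probability at least $1-8n^{-D}$. This implies the lemma. Given a test $\tb=\bigotimes_az_a$ of scale $\tau\geq1/k$, choose $t\in[\tau k,2\tau k]$ and put $\xi_a=\sqrt k\,z_a/2$. Then $\xi\in\Xi$ and
\[
\frac{\abs{\ip{\te}{\tb}}}{\tau}=\frac{2^m\abs{G(\xi)}}{\lambda k\tau}\leq\frac{2^{m+1}\abs{G(\xi)}}{\lambda t}.
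\]
There are $O(n\log n)$ choices of $(s,S,t)$, so a union bound with a large enough $D$ suffices.

\emph{Entropy and variance.} By (F3) and \eqref{eq:leverage}, the set $\Xi$ has a $\gamma$-net in the metric $\max_a\norm{\xi_a-\xi_a'}_\infty$ whose cardinality $N(\gamma)$ satisfies
\begin{equation}
\log N(\gamma)\leq\min\left\{Ct\gamma^{-2}\log n,\ mn\log(3/\gamma)\right\}\qquad(0<\gamma\leq1).
\label{eq:entropy}
\end{equation}
The second bound comes from cutting the cube into cells of side at most $\gamma$. For $\gamma\geq1$ the single point zero is a net.

For each mode $a$, let $f^{a,\xi}_\omega:=\zeta_\omega\prod_{b\neq a}\xi_b(\omega_b)$. Sum first over $\omega_a$, and use the fact that $S\setminus\{a\}$ is nonempty. This gives
\begin{equation}
q\sum_\omega(f^{a,\xi}_\omega)^2\leq q\,\frac kr\prod_{b\neq a}\norm{\xi_b}^2\leq q\,\frac kr\,tk^{m-2}=\lambda t .
\label{eq:variance}
\end{equation}

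\emph{The sampled variance.} We claim that, with probability at least $1-n^{-D}$,
\begin{equation}
\sum_\omega\delta_\omega(f_\omega^{a,\xi})^2\leq V:=Ct(\lambda+\log^2n)\qquad\text{for all }a\in[m],\ \xi\in\Xi .
\label{eq:empirical}
\end{equation}
For a fixed set $H$ of indices, $\E\exp(\sum_{\omega\in H}\delta_\omega)\leq e^{2q\abs H}$, and hence
\begin{equation}
\mathbb P\Big\{\sum_{\omega\in H}\delta_\omega>2q\abs H+u\Big\}\leq e^{-u}.
\label{eq:chernoff}
\end{equation}
Let $J:=\lceil(m/2)\log_2n\rceil$ and $\gamma=2^{-j}$ with $j\in[J]$. By \eqref{eq:entropy} at radius $\gamma/(4m)$, the family of all arrays $f^{a,\xi}$ has an entrywise $\gamma/4$-net of cardinality at most $\exp(Ct4^j\log n)$. For each $g$ in this net, apply \eqref{eq:chernoff} to $H_g:=\{\omega:\abs{g_\omega}\geq3\gamma/4\}$ with $u=C't4^j\log n$. For large $C'$, all these bounds hold for all $j$ with probability at least $1-n^{-D}$.

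If $f=f^{a,\xi}$ is within $\gamma/4$ of $g$, then $\{\abs f\geq\gamma\}\subseteq H_g\subseteq\{\abs f\geq\gamma/2\}$. Thus
\[
\sum_\omega\delta_\omega\bm1[\abs{f_\omega}\geq2^{-j}]\leq2q\sum_\omega\bm1[\abs{f_\omega}\geq2^{-j-1}]+C't4^j\log n .
\]
Multiply by $4^{1-j}$ and sum over $j$. For $\abs x\leq1$ we have
\[
x^2\leq4^{-J}+\sum_{j=1}^J4^{1-j}\bm1[\abs x\geq2^{-j}],\qquad
\sum_{j=1}^J4^{1-j}\bm1[\abs x\geq2^{-j-1}]\leq22x^2 .
\]
Since $n^m4^{-J}\leq1$, it follows that
\[
\sum_\omega\delta_\omega f_\omega^2\leq1+44q\sum_\omega f_\omega^2+4C'Jt\log n .
\]
Together with \eqref{eq:variance}, this proves \eqref{eq:empirical}.

\emph{Chaining.} Condition on values of $\delta$ for which \eqref{eq:empirical} holds. Put $F(\xi)_\omega:=\delta_\omega\zeta_\omega\prod_a\xi_a(\omega_a)$. We can pass from $\xi$ to $\xi'$ by changing one factor at a time, and all intermediate tuples belong to $\Xi$. Therefore \eqref{eq:empirical} gives
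\[
\tnorm{F(\xi)-F(\xi')}_F\leq m\sqrt V\max_a\norm{\xi_a-\xi_a'}_\infty .
\]
Using the first bound of \eqref{eq:entropy} for $\gamma\geq1/n$ and the second for $\gamma<1/n$, we get
\[
\int_0^1\sqrt{\log N(\gamma)}\,d\gamma\leq C\sqrt{t\log^3n}.
\]
Apply (F4) with $u=C\sqrt{\log n}$, and then remove the conditioning. For $h:=C\sqrt{Vt\log^3n}$ with $C$ large enough,
\begin{equation}
\mathbb P\Big\{\sup_{\xi\in\Xi}\Big|\sum_\omega\varepsilon_\omega F(\xi)_\omega\Big|>\frac h2\Big\}\leq2n^{-D}.
\label{eq:rademacher}
\end{equation}

\emph{Symmetrization.} Let $G'$ be defined like $G$ from an independent copy $\delta'$ of $\delta$. By \eqref{eq:variance}, each $G'(\xi)$ has variance at most $\lambda t\leq h^2/2$. By Chebyshev's inequality, $\abs{G'(\xi)}\leq h$ with probability at least $1/2$. Condition on $\delta$ and apply this at a point where $\abs{G(\xi)}>2h$, if there is one. We obtain
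\[
\Prob{\sup\abs G>2h}\leq2\,\Prob{\sup\abs{G-G'}>h}.
\]
The law of $(\delta_\omega-\delta_\omega')_\omega$ is unchanged if its coordinates are multiplied by independent uniform signs. By the triangle inequality and \eqref{eq:rademacher}, the right-hand side is at most $8n^{-D}$. This proves \eqref{eq:process}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We verify the two hypotheses of Lemma \ref{lemma:certificate}.
\begin{proof}
We begin with injectivity. On the range of $\pq$, the operator $\pq\po\pq$ is the sum of the independent rank-one operators $\bm1[\omega\in\Omega]\,\ip{\pq e_\omega}{\cdot}\,\pq e_\omega$. Its mean is $p$ times the identity, and each summand has norm at most $m\rho$ by \eqref{eq:coherence}. By (F2) and \eqref{eq:rate}, for large $C_0$ we have
\begin{equation}
\pq\po\pq\succeq\frac p2\,\pq
\label{eq:injective}
\end{equation}
with probability at least $1-1/n$. In particular, $\po$ is injective on the range of $\pq$.

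We now construct the certificate from two large batches of samples followed by many small ones. Choose a constant $K\geq1$ with $C_1/\sqrt K\leq1/2$ and $4C_2/\sqrt K\leq2^{-m-5}$. Set
\[
\ell:=\lceil\log_2(2^{m+6}n^{m+1})\rceil,\qquad
\lambda_1=\lambda_2:=K\log^3n,\qquad \lambda_j:=K\log n\quad(3\leq j\leq\ell),
\]
and $q_j:=\lambda_j\rho$. For large $C_0$, condition \eqref{eq:rate} gives $\sum_jq_j\leq p$. We can therefore couple $\Omega$ with mutually independent Bernoulli samples $\Omega_1,\dots,\Omega_\ell$ of rates $q_1,\dots,q_\ell$, in such a way that $\bigcup_j\Omega_j\subseteq\Omega$.

Starting from $\tz_0:=\tw$, define
\[
\te_j:=(q_j^{-1}\mathcal P_{\Omega_j}-\Id)\tz_{j-1},\qquad \tz_j:=-\pq\te_j,\qquad
\ty_0:=\sum_{j=1}^\ell q_j^{-1}\mathcal P_{\Omega_j}\tz_{j-1}.
\]
The tensor $\ty_0$ is supported on $\Omega$ and equals $\sum_j(\tz_{j-1}+\te_j)$. Every $\tz_j$ lies in the range of $\pq$, so
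\begin{equation}
\pq\ty_0=\tw-\tz_\ell,\qquad \pq^\perp\ty_0=\pq^\perp\sum_{j=1}^\ell\te_j .
\label{eq:golfing}
\end{equation}

Since $\tz_{j-1}$ is independent of $\Omega_j$, the tensor $\te_j$ has the form \eqref{eq:noise} conditionally on the earlier batches. With probability at least $1-2\ell n^{-3}$, the conclusions of Lemmas \ref{lemma:tangent} and \ref{lemma:local} hold for every batch. On this event, \eqref{eq:initial} and Lemma \ref{lemma:tangent} give
\[
\dnorm{\tz_0}\leq1,\qquad\dnorm{\tz_1}\leq\frac1{2\log n},\qquad \dnorm{\tz_j}\leq\frac{2^{-j}}{\log^2n}\quad(j\geq2).
\]
The factor multiplying $\dnorm{\tz}$ in Lemma \ref{lemma:local} is at most $2C_2/\sqrt K$ for the first two batches, and at most $2C_2\log^{3/2}n/\sqrt K$ for the others. Hence
\begin{equation}
\sum_{j=1}^\ell\locnorm{\te_j}\leq\frac{2C_2}{\sqrt K}\sum_{j\geq1}2^{1-j}\leq2^{-m-5}.
\label{eq:sum}
\end{equation}

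It remains to remove the residual $\tz_\ell$. Let $\tf:=\po(\pq\po\pq)^{-1}\tz_\ell$, where the inverse is taken on the range of $\pq$. Then $\tf$ is supported on $\Omega$ and $\pq\tf=\tz_\ell$. By \eqref{eq:injective},
\[
\tnorm{\tf}_F^2=\ip{\tz_\ell}{(\pq\po\pq)^{-1}\tz_\ell}\leq\frac2p\tnorm{\tz_\ell}_F^2 .
\]
We have $p\geq\rho\geq n^{1-m}$ and $\tnorm{\tz_\ell}_F\leq n^{m/2}A2^{-\ell}$, where $A\leq r\leq n$. Thus
\begin{equation}
\locnorm{\tf}\leq\tnorm{\tf}_F\leq2n^{m+1}2^{-\ell}\leq2^{-m-5}.
\label{eq:correction}
\end{equation}

Finally, put $\ty:=\ty_0+\tf$ and $\te:=\tf+\sum_j\te_j$. The tensor $\ty$ is supported on $\Omega$, and \eqref{eq:golfing} gives $\ty=\tw+\pq^\perp\te$. By \eqref{eq:sum} and \eqref{eq:correction}, $\locnorm{\te}\leq2^{-m-4}$. Lemma \ref{lemma:certificate} applies, and the total failure probability is at most $1/n+2\ell n^{-3}=O(1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
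\begin{proof}
In each part we bound the average success probability under a prior on $\tT$. It is then enough to consider deterministic estimators.

(a) Take disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size $k$, with indicator vectors $\bm1_{I_j}$. Draw independent uniform signs $\sigma_i$ and put
\[
\tT=\sum_{j=1}^d\Big(\sum_{i\in I_j}\sigma_ie_i\Big)\otimes\bm1_{I_j}^{\otimes(m-1)}.
\]
In each mode the fibers span a $d$-dimensional space, whose projection has largest diagonal entry $1/k$. Each of the $dk$ signs appears in $k^{m-1}$ entries, and these sets of entries are disjoint. Thus the signs are unobserved independently, each with probability
\[
\theta=(1-p)^{k^{m-1}}\geq e^{-2pk^{m-1}}\geq(dk)^{-1/2}.
\]
Given the data, the unobserved signs are still independent and uniform. The success probability is therefore at most $(1-\theta/2)^{dk}\leq\exp(-\sqrt{dk}/2)$.

(b) Let $N$ be the power of two with $2k\leq N<4k$, and identify $\R^N$ with the first $N$ coordinates of $\R^n$. Let $h_1,\dots,h_r$ be distinct normalized columns of an $N\times N$ Hadamard matrix. Consider the orthonormal tuples $(u_1,\dots,u_r)$ in $\R^N$ with $\norm{u_s}_\infty<k^{-1/2}$ for all $s$. They form an open subset of the Stiefel manifold, which is nonempty because it contains $(h_1,\dots,h_r)$. Its dimension is $rN-r(r+1)/2\geq rN/2$. Draw a tuple from the normalized volume measure on this set, and put
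\[
\tT=\sum_{s=1}^ru_s\otimes h_s^{\otimes(m-1)}\in\mathcal M(n,m,r,k).
\]
Distinct tuples give distinct tensors, all supported on $[N]^m$.

We have $pN^m\leq rN/8$. By Markov's inequality, $\abs{\Omega\cap[N]^m}<rN/2$ with probability at least $3/4$. Fix such an $\Omega$. The observation is a real-analytic map from the set of tuples to a space of smaller dimension. Outside a closed null set its rank is locally constant, so in local coordinates it is a projection with fibers of positive dimension. The set of tuples on which the estimator succeeds meets each fiber at most once. By Fubini's theorem it has measure zero. The overall success probability is thus at most $1/4$.
\end{proof}

\section{Concluding Remarks}
We showed that minimizing a boxed nuclear norm completes incoherent tensors of any fixed order from a number of random entries that is optimal up to logarithmic factors. In particular, the $n^{3/2}$ term in earlier guarantees is not forced by exact recovery, by uniform sampling or by convexity.

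Two questions remain open. The first is whether $\log^3n$ can be lowered to $\log n$. Our extra logarithms come from the entropy integral in Lemma \ref{lemma:local} and from the number of batches. The second is how the sample size grows when the boxed nuclear norm is replaced by relaxations that can be computed within a given time.

\end{document}
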